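# Sharp Last-Iterate Rates for Three-Point Nesterov Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the convergence theorem of Nesky and Stout for their three-point extension of Nesterov's Accelerated Gradient (NAG), whose momentum is taken from $r$ iterations in the past. Their theorem controls a sum of consecutive errors, and for the $T$-th iterate alone it gives $O(r^2/T^2)$. We prove the bound $O(\min\{1/T,\ r^{4/3}/T^2\})$ for the same method under the same hypotheses. This bound is attained, up to an absolute constant, somewhere in every block of $r$ iterations, already in four dimensions. Changing only the first $r$ values of the momentum schedule lowers the rate to $O(r/T^2)$.

**Keywords:** Accelerated Gradient Methods · Delayed Momentum · Last-Iterate Convergence

## 1 Introduction

Many optimization methods choose their next point by extrapolating from earlier ones. A longer history gives more information about the trend, but it also complicates the analysis. The resulting guarantees often concern an average of several iterates, whereas a user normally keeps only the latest one.

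In this work, we determine the last-iterate rate of the three-point scheme that Nesky and Stout introduced as a theoretical companion to Predictor-Corrector Gradient Descent [12]. We improve the dependence on the history length $r$ from $r^2$ to $r^{4/3}$, and we show that no smaller exponent is possible. Our lower bound also shows that, for the first $r^{4/3}$ iterations, the worst iterates of the scheme are no better in order than those of plain gradient descent.

Informally, the exponent comes from the momentum schedule, which stays constant for $r$ iterations and then jumps. Each jump pushes the iterate toward old iterates. The delayed momentum learns to undo this push within a few steps, and those few steps become very fast. If one of them meets a new slope, the loss spikes.

## 2 Related Work

Acceleration with one step of memory is well understood. NAG has rate $O(1/T^2)$ on smooth convex functions [3, 13], and performance estimation has led to sharp constants for several first-order methods [4, 8]. Longer memories have been studied for nonconvex and for strongly convex problems [5, 9]. Other methods refresh their momentum once per epoch or block [14, 16]. There are also lower bounds and accelerated methods for delayed gradients [1, 6]. In the scheme studied here the gradient is current and only the momentum is old, so those results do not apply.

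Gaps between averaged and final iterates are known in other settings. For subgradient methods with standard step sizes the gap is logarithmic [7, 15]. We find a gap that is polynomial in $r$, for a deterministic method on smooth functions. We borrow from last-iterate analyses such as [15] the idea of comparing an iterate with a convex combination of earlier iterates and a minimizer. The linear weight in Lemma 3 is a discrete analogue of the multiplier estimates of Morawetz for wave equations [10]. Proposition 1 uses the Huber example of [4]. Lemma 5 follows the resisting-oracle principle of changing a function only where the method has not yet looked [11].

The closest work is Theorem 1 of Nesky and Stout [12], and we know of no later improvement of it. Like them, we use a potential that adds the errors over a window, and our Lemma 2 is essentially their theorem. Such a potential cannot tell whether the error is spread over the window or concentrated in one iterate. We answer that question with two further estimates and a matching construction.

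## 3 Methodology

Throughout, $L:\mathbb R^n\to\mathbb R$ is convex with a $\beta$-Lipschitz gradient and a minimizer $\theta^*$, and $r$ is a positive integer. The scheme, numbered (3) in [12], starts from any $\theta_0$ and makes the update

$$
\begin{aligned}
\lambda_t&=\Big(1+\sqrt{1+4\lambda_{t-r}^2}\Big)\Big/2\qquad(t\ge r),\\
z_t&=\begin{cases}\frac{\lambda_{t-1}}{\lambda_t}\theta_t+\frac{\lambda_t-1}{\lambda_t}\theta_{t-r+1}-\frac{\lambda_{t-1}-1}{\lambda_t}\theta_{t-r}&\text{if }t>r,\\ \theta_t&\text{otherwise,}\end{cases}\\
\theta_{t+1}&=z_t-\beta^{-1}\nabla L(z_t).
\end{aligned}\tag{1}
$$

Nesky and Stout take $\lambda_0=\dots=\lambda_{r-1}=0$. We call this the *flat start* and assume it unless we say otherwise. We also consider the *staggered start*, $\lambda_t=t/r$ for $0\le t<r$. Under either start $\lambda_r=1$. For $t\ge r$ we have $\frac12\le\lambda_t-\lambda_{t-r}\le1$ and

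$$
\lambda_t^2-\lambda_t=\lambda_{t-r}^2,\qquad \frac{t+1}{2r}\le\frac{\lfloor t/r\rfloor+1}{2}\le\lambda_t\le\frac tr. \tag{2}
$$

Put $u_r=\theta_r$. For $t\ge r$, define $u_{t+1}$ by the first equation below. The second then follows from (1):

$$
u_{t+1}=\lambda_t\theta_{t+1}-(\lambda_t-1)\theta_{t-r+1},\qquad u_t=\lambda_tz_t-(\lambda_t-1)\theta_{t-r+1}. \tag{3}
$$

Under the flat start, $\lambda_t$ has a constant value $a_k$ for $kr\le t<(k+1)r$, with $a_0=0$ and $a_1=1$. Write

$$
A_k=a_k^2=\sum_{j\le k}a_j,\qquad B_k=\sum_{j\le k}A_j\le a_k^3,\qquad \rho_k=\frac{A_{k-1}}{A_k}=1-\frac1{a_k}\quad(k\ge1).
$$

*Block* $k\ge0$ consists of the iterates $x_{k,i}=\theta_{kr+i}$ for $1\le i\le r$, and its *end* is $e_k=x_{k,r}$. For $k\ge1$ we give the block a *virtual start*, which need not be an iterate:

$$
x_{k,0}=\frac1{A_k}\sum_{j=1}^k a_ju_{jr}. \tag{4}
$$

Let $v_{k,i}=x_{k,i}-x_{k,i-1}$ for $k\ge1$, and let $v_{0,i}=0$.

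**Lemma 1.** *There are numbers $c_0=1$ and $c_1,c_2,\ldots\in[0,\frac12]$ with the following property. For any sequence $(\theta_t)$, with $z_t$ defined as in (1), and for all $k\ge1$ and $1\le i\le r$,*

$$
z_{kr+i-1}=x_{k,i-1}+\rho_kv_{k-1,i}, \tag{5}
$$

$$
x_{k,0}=e_{k-1}+\frac1{A_k}\sum_{j=0}^{k-2}c_j(e_j-e_{k-1}). \tag{6}
$$

Thus each block reuses the velocities of the preceding block, after a jump toward the earlier block ends. To bound the effect of this jump, we split the sum in (6) at an index $m$. The recent ends have small loss on average, so convexity controls them. The first $m$ ends contribute a fixed vector, which we absorb into the velocity. In block $K$ the two costs balance at $m\approx Kr^{-1/3}$.

## 4 Relationship to Nesterov's Accelerated Gradient

Scheme (1) with $r=1$ is NAG. For general $r$, Theorem 1 of [12] bounds the sum of $\lfloor(t+1)/r\rfloor^2(L(\theta_{t+1})-L(\theta^*))$ over a window by $2\beta\|z_r-\theta^*\|^2$. The best iterate in the window therefore has error $O(r/T^2)$. For a specified iterate the theorem gives only

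$$
L(\theta_T)-L(\theta^*)\le\frac{2\beta\|z_r-\theta^*\|^2}{\lfloor T/r\rfloor^2}. \tag{7}
$$

Our main result replaces (7).

**Theorem 1.** *Let $L$ be convex and $\beta$-smooth with minimizer $\theta^*$. For every $r\ge1$, every $\theta_0$ and every $T\ge1$, scheme (1) satisfies*

$$
L(\theta_T)-L(\theta^*)\le50\,\beta\|\theta_0-\theta^*\|^2\min\Big\{\frac1T,\ \frac{r^{4/3}}{T^2}\Big\}. \tag{8}
$$

*For $T>r$ it also satisfies*

$$
L(\theta_T)-L(\theta^*)\le50\,\beta\|z_r-\theta^*\|^2\max\Big\{\frac{4r^4}{T^4},\ \frac{r^{4/3}}{T^2}\Big\}. \tag{9}
$$

Inequality (9) uses the same distance as (7). It is never larger in order, and it is smaller by a factor of order $r^{2/3}$ once $T\ge2r^{4/3}$. We have not optimized the constant, so (7) remains numerically better for small $r$. Appendix A contains the proofs of Lemma 1 and Theorem 1.

## 5 Worst-Case Results

We now show that the dependence on $r$ and $T$ in (8) cannot be improved. In the examples below $\beta>0$ is arbitrary and $\theta_0\ne\theta^*$. We begin with a baseline that applies to every iterate.

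**Proposition 1.** *Under either start, for all $r,T\ge1$ there are a convex $\beta$-smooth $L:\mathbb R\to\mathbb R$, a minimizer $\theta^*$ and a point $\theta_0$ such that*

$$
\min_{t\le T}L(\theta_t)-L(\theta^*)\ge\frac{\beta|\theta_0-\theta^*|^2}{6}\min\Big\{\frac1T,\ \frac r{T^2}\Big\}.
$$

### 5.1 Flat Start

With the original schedule, individual iterates can exceed this baseline by a factor of order $r^{1/3}$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $r,K\ge1$ there are a convex $\beta$-smooth $L:\mathbb R^4\to\mathbb R$, a minimizer $\theta^*$, a point $\theta_0$ and an index $T$ with $Kr<T\le(K+1)r$, for which scheme (1) satisfies*

$$
L(\theta_T)-L(\theta^*)\ge c\,\beta\|\theta_0-\theta^*\|^2\min\Big\{\frac1T,\ \frac{r^{4/3}}{T^2}\Big\}.
$$

Let $W_r(T)$ be the supremum of $(L(\theta_T)-L(\theta^*))/(\beta\|\theta_0-\theta^*\|^2)$ over all problems. The two theorems determine the best guarantee that holds from a given iteration onward.

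**Corollary 1.** *Uniformly in $r,T_0\ge1$,*

$$
\sup_{T\ge T_0}W_r(T)=\Theta\Big(\min\Big\{\frac1{T_0},\ \frac{r^{4/3}}{T_0^2}\Big\}\Big).
$$

Proposition 1, Theorem 2 and Corollary 1 are proved in Appendix B.

### 5.2 Staggered Start

The staggered start spreads each jump of the schedule over $r$ iterations. It needs no additional gradients or stored iterates, and it removes the extra factor.

**Theorem 3.** *Under the hypotheses of Theorem 1, scheme (1) with the staggered start satisfies, for every $T\ge1$,*

$$
L(\theta_T)-L(\theta^*)\le\frac{56\,r\,\beta\|\theta_0-\theta^*\|^2}{T^2}.
$$

By Proposition 1, this has the right order at every $T\ge r$. The proof is in Appendix C.

## 6 Conclusion

We have replaced the $O(r^2/T^2)$ last-iterate guarantee for the three-point scheme by the sharp rate $\min\{1/T,\ r^{4/3}/T^2\}$. For large $T$, the scheme loses a factor $r$ against NAG because its momentum is delayed. It loses a further factor $r^{1/3}$ because its schedule jumps, and staggering the schedule avoids this second loss.

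Our lower bound finds a bad iterate in each block, near its beginning. We have not determined the worst case at each prescribed position within a block, nor the best constants.

## Appendix A: The Upper Bound

**Proof of Lemma 1.** For $i\ge2$ and $t=kr+i-1$ we have $\lambda_{t-1}=\lambda_t=a_k$, so (5) is the definition of $z_t$. For $i=k=1$, both sides equal $\theta_r$. For $i=1$ and $k\ge2$, equations (3) and (4) give

$$
z_{kr}=u_{kr}/a_k+\rho_kx_{k-1,1},\qquad x_{k,0}=u_{kr}/a_k+\rho_kx_{k-1,0},
$$

and (5) follows by subtraction.

Next put

$$
\delta_j=a_j-a_{j-1}=\frac{a_j}{a_j+a_{j-1}}=\frac1{1+\sqrt{\rho_j}}.
$$

These numbers decrease from $1$ to the limit $\frac12$. We have $u_r=e_0$, and $u_{(j+1)r}=a_je_j-(a_j-1)e_{j-1}$ for $j\ge1$. Hence $a_ju_{(j+1)r}=A_je_j-A_{j-1}e_{j-1}$, and telescoping in (4) gives

$$
A_kx_{k,0}=A_{k-1}e_{k-1}+\sum_{j=1}^k\delta_ju_{jr}.
$$

For $j\le k-2$, the coefficient of $e_j$ on the right is $c_j$, where $c_0=1$ and

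$$
c_j=\delta_{j+1}a_j-\delta_{j+2}(a_{j+1}-1)\qquad(j\ge1).
$$

The coefficients of $e_0,\dots,e_{k-1}$ sum to $A_k$, which proves (6). For $j\ge1$, the inequalities $\delta_{j+1}\ge\delta_{j+2}$ and $a_j\ge a_{j+1}-1$ give $c_j\ge0$. The inequalities $\delta_{j+1}a_j\le a_{j+1}/2$ and $\delta_{j+2}\ge\frac12$ give $c_j\le\frac12$. ∎

Translate so that $\theta^*=0$, and put $\ell=\frac2\beta(L-L(0))$ and $R_0=\|\theta_0\|$. We use the standard gradient-step inequality [3, Lemma 2.3]: for every $w$,

$$
\ell(\theta_{t+1})+\|\theta_{t+1}-w\|^2\le\ell(w)+\|z_t-w\|^2. \tag{10}
$$

The first $r$ steps are gradient descent. Taking $w=\theta_t$ shows that they do not increase $\ell$. Taking $w=0$ then gives

$$
\sum_{t=1}^T\ell(\theta_t)+\|\theta_T\|^2\le R_0^2,\qquad \ell(\theta_T)\le R_0^2/T\qquad(1\le T\le r). \tag{11}
$$

The next lemma is the window estimate of [12]. The version printed there has $r+1$ terms. We prove the $r$-term form that we use.

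**Lemma 2.** *Under either start, let $R^2=\|\theta_r\|^2+\sum_{t<r}\lambda_t^2\ell(\theta_{t+1})$. Then $R\le R_0$, and for $T\ge r$,*

$$
\sum_{t=T-r+1}^T\lambda_t^2\ell(\theta_{t+1})+\|u_{T+1}\|^2\le R^2.
$$

*All iterates have norm at most $R_0$. Under the flat start, $R=\|z_r\|$ and $\|\theta_t\|\le R$ for $t\ge r$.*

*Proof.* The bound $R\le R_0$ follows from (11). For $t\ge r$, apply (10) with $w=(1-1/\lambda_t)\theta_{t-r+1}$ and multiply by $\lambda_t^2$. By convexity, (2) and (3),

$$
\lambda_t^2\ell(\theta_{t+1})+\|u_{t+1}\|^2\le\lambda_{t-r}^2\ell(\theta_{t-r+1})+\|u_t\|^2.
$$

Summing gives the displayed claim. The norm bounds follow by induction, because $\theta_{t+1}$ is a convex combination of $\theta_{t-r+1}$ and $u_{t+1}$. Under the flat start it equals $u_{t+1}$ for $r\le t<2r$. ∎

For the rest of this appendix the start is flat. We first show that block ends are, on average, as good as the window estimate suggests.

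**Lemma 3.** *For $m\ge1$,*

$$
\tau_m:=\sum_{k\ge m}\ell(e_k)\le\frac{3R^2}{ra_m}.
$$

*Proof.* For $k\ge1$ and $2\le i\le r$, apply (10) with $w=x_{k,i-1}$ and use (5):

$$
\ell(x_{k,i})+\|v_{k,i}\|^2\le\ell(x_{k,i-1})+\rho_k^2\|v_{k-1,i}\|^2. \tag{12}
$$

Let $M_k=\sum_{i=1}^r(i-1)\|v_{k,i}\|^2$. Multiply (12) by $i-1$, sum over $i$, and apply Lemma 2:

$$
r\ell(e_k)+M_k\le\sum_{i=1}^r\ell(x_{k,i})+\rho_k^2M_{k-1}\le\frac{R^2}{A_k}+\rho_k^2M_{k-1}. \tag{13}
$$

Multiplying by $A_k^2$ and summing over $1\le k\le m$ gives

$$
r\ell(e_m)+M_m\le R^2B_m/A_m^2\le R^2/a_m.
$$

Now sum (13) over $k>m$, using $\rho_k\le1$ and $1/A_k\le2(1/a_{k-1}-1/a_k)$. This gives $r\tau_{m+1}\le M_m+2R^2/a_m$. Adding the two bounds proves the lemma. ∎

**Lemma 4.** *For an integer $m\ge0$, let $S_m=\sum_{j\ge m}c_j\ell(e_j)$. For all $K\ge1$ and $1\le i\le r$,*

$$
A_K\sqrt{\ell(x_{K,i})}\le mR+\Big(\ell(e_0)+\frac{12R^2A_K}{r}+a_K^3S_m\Big)^{1/2}.
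$$

*Proof.* Put $Q_0=0$, and for $k\ge1$ define

$$
Q_k=\sum_{0\le j<\min\{m,k-1\}}c_je_j,\qquad w_k=x_{k,0}-Q_k/A_k,\qquad n_k=\|Q_k-Q_{k-1}\|.
$$

Then $\sum_kn_k\le mR$. Since $\sum_{j\le k-2}c_j\le k-1\le A_k$, equation (6) is a convex combination. The point $w_k$ is obtained from it by replacing the ends that appear in $Q_k$ by the minimizer $0$. Therefore

$$
\ell(w_k)\le\ell(e_{k-1})+S_m/A_k.
$$

Define $p_{k,1}=A_kv_{k,1}+Q_k$, and $p_{k,i}=A_kv_{k,i}$ for $i\ge2$. Let

$$
E_k=A_k^2\ell(e_k)+\sum_{i=1}^r\|p_{k,i}\|^2,
$$

so that $E_0=0$. By (5),

$$
A_k(x_{k,1}-w_k)=p_{k,1},\qquad A_k(z_{kr}-w_k)=p_{k-1,1}+Q_k-Q_{k-1}.
$$

Apply (10) with $w=w_k$ to the first step of block $k$. Add (12) for steps $2,\dots,i$ and multiply by $A_k^2$. This yields

$$
\begin{aligned}
A_k^2\ell(x_{k,i})+\sum_{l=1}^i\|p_{k,l}\|^2
&\le A_k^2\ell(w_k)+(\|p_{k-1,1}\|+n_k)^2+\sum_{l=2}^r\|p_{k-1,l}\|^2\\
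&\le\big(\sqrt{E_{k-1}}+n_k\big)^2+s_k,
\end{aligned}
$$

where $s_k=(A_k^2-A_{k-1}^2)\ell(e_{k-1})+A_kS_m$. For $i=r$ the left side is $E_k$. Since $(b+\sqrt S)^2+s\le(b+\sqrt{S+s})^2$ for nonnegative $b,S,s$, induction gives

$$
A_K\sqrt{\ell(x_{K,i})}\le\sum_{k=1}^Kn_k+\Big(\sum_{k=1}^Ks_k\Big)^{1/2}.
$$

It remains to bound the last sum. The terms containing $S_m$ total $B_KS_m\le a_K^3S_m$. The other part of $s_1$ is $\ell(e_0)$. For $k\ge2$ we have $A_k^2-A_{k-1}^2\le2a_k^3$. Also $A_k\le A_{k-1}+a_ka_{k-1}$, so

$$
a_k^3-a_{k-1}^3=\delta_k(A_k+a_ka_{k-1}+A_{k-1})\le2\delta_ka_{k-1}(a_k+a_{k-1})=2a_ka_{k-1}.
$$

Summation by parts and Lemma 3 now give

$$
\sum_{k=2}^K2a_k^3\ell(e_{k-1})\le2\tau_1+2\sum_{k=2}^K(a_k^3-a_{k-1}^3)\tau_{k-1}\le\frac{12R^2}{r}\sum_{k=1}^Ka_k=\frac{12R^2A_K}{r}.
$$

This completes the proof. ∎

**Proof of Theorem 1.** For $T\le r$, use (11). Otherwise write $T=Kr+i$ with $K\ge1$ and $1\le i\le r$, and put $a=a_K\ge T/(2r)$.

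Let $\nu=\max\{1,ar^{-1/3}\}$ and $m=\lfloor\nu\rfloor$. Then $a_m\ge(m+1)/2\ge\nu/2$, so $S_m\le\tau_m/2\le3R^2/(r\nu)$. Consequently

$$
a^3S_m\le3\nu^2R^2,\qquad A_K/r\le\nu^2,\qquad \ell(e_0)\le R^2\le\nu^2R^2,
$$

where the last bound uses smoothness. Lemma 4 gives $a^2\sqrt{\ell(\theta_T)}\le5\nu R$. Hence

$$
\ell(\theta_T)\le25R^2\max\{a^{-4},\ r^{-2/3}a^{-2}\}\le100R^2\max\{4r^4/T^4,\ r^{4/3}/T^2\}.
$$

This is (9), and it implies (8) when $T\ge2r^{4/3}$.

For the remaining $T$, take $m=0$. By (11) and Lemma 3, $\ell(e_0)\le R_0^2/r$ and $S_0\le5R_0^2/(2r)$. Lemma 4 gives $a^4\ell(\theta_T)\le16a^3R_0^2/r$. Therefore $L(\theta_T)-L(\theta^*)\le16\beta R_0^2/T$, which implies (8) when $T\le2r^{4/3}$. ∎

## Appendix B: The Lower Bounds

By scaling $L$, we may take $\beta=1$.

**Proof of Proposition 1.** Let $H=\max\{T,T^2/r\}$, $G=1/(2H+1)$ and $\theta_0=1$. Put $L(\theta)=\theta^2/2$ for $|\theta|\le G$, and $L(\theta)=G|\theta|-G^2/2$ otherwise.

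First run the scheme with the constant gradient $G$. Then $\theta_t=1-tG$ for $t\le r$. For $r\le t\le T$, (2) and (3) give

$$
u_t\ge1-G\Big(r+\sum_{s=r}^{T-1}\frac sr\Big)\ge1-GH.
$$

By the convex combinations in (3), $\theta_t\ge1-GH=G(H+1)$ for all $t\le T$. Thus $z_{t-1}=\theta_t+G\ge G$, so this is also the run on $L$. Finally,

$$
L(\theta_t)\ge G^2\big(H+\tfrac12\big)=\frac1{4H+2}\ge\frac1{6H}.\qquad∎
$$

### B.1 Turning a Fast Excursion into a Large Error

For a proper closed convex function $h$, let

$$
L_h(z)=\min_w\big\{h(w)+\tfrac12\|w-z\|^2\big\}
$$

be its Moreau envelope. It is convex and $1$-smooth, and $z-\nabla L_h(z)=\operatorname{prox}_h(z)$ is a nonexpansive map [2, Chapter 12].

Given any sequence $(\theta_t)$, define $z_t$ by (1) and call $g_t=z_t-\theta_{t+1}$ its *force*. The sequence is generated by (1) on $L_h$ exactly when $g_t\in\partial h(\theta_{t+1})$ at every step. In that case we call it a *run of $h$*. We write $b_+=\max\{b,0\}$.

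**Lemma 5.** *Let $\theta_0,\dots,\theta_{t_0+j}$ be a run of $h\ge0$, where $t_0>r$, $1\le j\le r$ and $h(\theta^*)=0$. Let $\psi$ be affine with $\|\nabla\psi\|\le1$. Suppose that $\psi\le0$ at $\theta^*,\theta_0,\dots,\theta_{t_0}$, and that $\psi(\theta_{t_0+j})\ge b>0$. Then there is a convex $1$-smooth function with minimizer $\theta^*$ on which (1), started at $\theta_0$, has error at least $b^2/(6j)$ at iteration $t_0+j$.*

*Proof.* Put $\sigma=b/(3j)$ and $\tilde h=h+\sigma\psi_+$. Then $L_{\tilde h}$ attains its minimum $0$ at $\theta^*$. The run $(\tilde\theta_t)$ of $\tilde h$ agrees with $(\theta_t)$ through $t_0$, since $\partial h\subseteq\partial\tilde h$ wherever $\psi\le0$.

By the subdifferential sum rule, for each $z$ there is $s$ with $\|s\|\le\sigma$ and $\operatorname{prox}_{\tilde h}(z)=\operatorname{prox}_h(z-s)$. For $t_0\le t<t_0+j$, the two delayed points in (1) have indices at most $t_0$. Hence

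$$
\|\tilde\theta_{t+1}-\theta_{t+1}\|\le\frac{\lambda_{t-1}}{\lambda_t}\|\tilde\theta_t-\theta_t\|+\sigma\le\|\tilde\theta_t-\theta_t\|+\sigma.
$$

It follows that $\psi(\tilde\theta_{t_0+j})\ge b-j\sigma=2b/3$. Since $\tilde h\ge\sigma\psi$, we have $L_{\tilde h}\ge\sigma\psi-\sigma^2/2$. The error is therefore at least $2b^2/(9j)-b^2/(18j^2)\ge b^2/(6j)$. ∎

### B.2 Proof of Theorem 2

Let $\mu=\min\{K,r^{1/3}\}$, and let $N$ be a large absolute constant. Suppose first that $\mu<2N^2$, and take $T=Kr+1$. Then $\min\{1/T,\ r^{4/3}/T^2\}\le2\mu r/T^2$, so Proposition 1, with three unused coordinates added, proves the claim.

Now assume $\mu\ge2N^2$ and put

$$
m=\lceil NK/\mu\rceil\le2NK/\mu,\qquad q=\lfloor r/2\rfloor.
$$

Then $m$, $r$ and $K/m$ are all at least $N$, and $rm^3/K^3\ge N^3$. We write $X\sim X'$ if $X/X'\to1$ as $N\to\infty$, uniformly over these $r,K$ and the indicated indices. Only finitely many such relations are used, so one fixed $N$ suffices for all the inequalities deduced from them. Since $\delta_k\to\frac12$, for $k\ge m-1$ we have

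$$
a_k\sim k/2,\qquad A_k\sim k^2/4,\qquad B_k\sim k^3/12.
$$

We will construct four scalar runs, indexing each by blocks as in Section 3. For any scalar sequence, put $D_{k,i}=-A_kv_{k,i}$. By (5) and (3), its forces obey

$$
A_kg_{kr+i-1}=D_{k,i}-D_{k-1,i}\quad(k\ge1),\qquad u_{t+1}=u_t-\lambda_tg_t\quad(t\ge r). \tag{14}
$$

Translating a sequence translates its virtual starts and preserves its forces.

**The first run: constant force.** Let $\zeta$ start at $0$ and have force $1$ at every step. By (14), its auxiliary sequence satisfies $u^\zeta_{kr}=-r-rA_{k-1}$, and

$$
\zeta_{k,i}=\zeta_{k,0}-iB_k/A_k\qquad(k\ge1).
$$

For $k\ge m-1$, equation (4) gives

$$
\zeta_{k,0}=-r-\frac r{A_k}\sum_{j=1}^ka_jA_{j-1}\sim-\frac{rk^2}8,\qquad
\zeta_{k,0}-\zeta_{k+1,0}=\frac{\zeta_{k,0}-u^\zeta_{(k+1)r}}{a_{k+1}}\sim\frac{rk}4.
$$

Since $B_k/A_k\sim k/3$, for $k\ge m$ we obtain

$$
\zeta_{k-1,r}-\zeta_{k,q}\ \sim\ \zeta_{k,q}-\zeta_{k+1,0}\ \sim\ \zeta_{k+1,0}-\zeta_{k,r}\ \sim\ \frac{rk}{12}. \tag{15}
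$$

The sequence decreases within each block. Its block ends also decrease, because $\zeta_{k,r}=A_k^{-1}\sum_{j=1}^ka_ju^\zeta_{(j+1)r}$ is a running weighted mean of decreasing numbers below $\zeta_{0,r}$. Together with (15), this shows that for $k\ge m$ each of $\zeta_{k,q}$ and $\zeta_{k,r}$ is smaller than all earlier iterates.

In particular, for any $\gamma>0$, the sequence $\gamma\zeta$ is, through block $K$, a run of

$$
h_\zeta(x)=\gamma(x-\gamma\zeta_{K,r})_+.
$$

**The second run: coasting.** Let $y$ start at $0$, with force $1$ through the step that produces $y_{m,q}$ and force $0$ afterwards. It agrees with $\zeta$ up to that step, and

$$
y_{m,i}=\zeta_{m,i}+(i-q)_+\qquad(0\le i\le r).
$$

From time $(m+1)r$ on, its auxiliary sequence has the constant value $y_\infty=u^\zeta_{(m+1)r}+a_m(r-q)$. By (4), this gives $|y_{m+1,0}-\zeta_{m+1,0}|\le r$. Define

$$
P_i=iB_{m-1}+\min\{i,q\}A_m,\qquad Y=A_m(\zeta_{m,0}-y_\infty)\sim\frac{rm^4}{32}.
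$$

Here $P_i\le rB_m=O(rm^3)$. Equations (4) and (14) give

$$
y_{k,i}-y_\infty=\frac{Y-P_i}{A_k}>0\qquad(k\ge m,\ 0\le i\le r). \tag{16}
$$

All iterates before $y_{m,q}$ exceed it, and the later iterates of block $m$ are below it. By (16), the iterates of later blocks are at most $y_{m+1,0}$, which is below $y_{m,q}$ by (15). Thus $y$ is a run of

$$
h_y(x)=(x-y_{m,q})_+.
$$

**The third and fourth runs: stopping at a wall.** Put

$$
C=A_{m+1}(\zeta_{m+1,0}-\zeta_{m,r}),\qquad C'=A_{m+1}(y_{m+1,0}-y_{m,r}).
$$

By (15), $C\sim C'\sim rm^3/48$, whereas $P_q=qB_m\sim rm^3/24$. Hence $C$ and $C'$ are both less than $P_q$, and $P_q\le P_r\le rB_m$.

Through block $m$, define $\xi=\zeta-\zeta_{m,r}$ and $\eta=y-y_{m,r}$. Both are nonnegative there. For $k>m$ and $1\le i\le r$, define

$$
\xi_{k,i}=\frac{(C-iB_k)_+}{A_k},\qquad \eta_{k,i}=\frac{(C'-P_i)_+}{A_k}. \tag{17}
$$

For both sequences, all block ends from block $m$ onward are zero. By (6), $A_k\xi_{k,0}$ and $A_k\eta_{k,0}$ are therefore constant for $k\ge m+1$, with values $C$ and $C'$. So (17) also holds for $i=0$.

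Define, for $x\ge0$,

$$
h_\xi(x)=x,\qquad h_\eta(x)=(x-\eta_{m,q})_+,
$$

and set both functions equal to $+\infty$ for $x<0$. We claim that $\xi$ and $\eta$ are runs of these functions. Through block $m$ this follows from the facts about $\zeta$ and $y$. For later blocks we compute the forces by (14).

For $\xi$ we have $D_{m,i}=B_m$ and

$$
D_{k,i}=\min\{B_k,\ (C-(i-1)B_k)_+\}\qquad(k>m).
$$

Hence $D_{k,i}-D_{k-1,i}\le A_k$, with equality whenever $C>iB_k$. The force is thus $1$ at positive iterates and at most $1$ at zero. This is the subgradient condition for $h_\xi$.

For $\eta$ we have $D_{m,i}=P_i-P_{i-1}$ and

$$
D_{k,i}=\min\{P_i-P_{i-1},\ (C'-P_{i-1})_+\}\qquad(k>m).
$$

The force is thus $0$ at positive iterates and at most $0$ at zero. Moreover $\eta_{k,i}\le\eta_{m+1,0}<\eta_{m,q}$ for $k>m$. This is the subgradient condition for $h_\eta$.

**Combining the runs.** Set

$$
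\gamma=\frac{C}{rB_K},\qquad J=\frac C{A_K},\qquad\text{so that}\quad\gamma\sim\frac{3J}{rK}.
$$

Through block $K$, the sequence $\theta_t=(\xi_t,\eta_t,y_t,\gamma\zeta_t)$ is a run of the separable sum $h$ of $h_\xi,h_\eta,h_y,h_\zeta$. This function is nonnegative and vanishes at

$$
\theta^*=(0,\ 0,\ y_{m,r},\ \gamma\zeta_{K,r}).
$$

Since $\gamma|\zeta_{K,r}|=O(rm^3/K)$, we have

$$
\|\theta_0-\theta^*\|=O(rm^2). \tag{18}
$$

We now find the affine function required by Lemma 5. Let $i_0=\lceil C/B_K\rceil\le r$. As $C/B_K\sim rm^3/(4K^3)\ge N^3/4$, we have $i_0\le2C/B_K$. It follows that $P_{i_0}/C\le2B_m/B_K\to0$. Define

$$
F(i)=\frac{(C'-P_i)_+-(C-iB_K)_+}{Y-P_i},\qquad\alpha=\max_{1\le i\le r}F(i).
$$

For $i\ge i_0$ we have $F(i)=(C'-P_i)_+/(Y-P_i)$, which is nonincreasing because $C'<Y$. So the maximum is attained at some $j\le i_0$. Also $F(i_0)\sim C/Y$ and $\alpha\le C'/(Y-P_r)\sim C/Y$. Therefore

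$$
0<\alpha\le1,\qquad\alpha(Y-P_i)\sim C\quad(0\le i\le r). \tag{19}
$$

For $X=(X_1,X_2,X_3,X_4)$, put

$$
\Phi(X)=X_2-X_1-\alpha(X_3-y_\infty),\qquad Z(X)=\gamma\zeta_{K,0}-X_4.
$$

We have $\Phi(\theta_t)\le0$ for all $t\le(K+1)r$. Through block $m$, this holds because $\eta-\xi=(y-\zeta)-(r-q)\le0$ and $y>y_\infty$. For $m<k\le K$, equations (16) and (17), with $B_k\le B_K$, give

$$
A_k\Phi(\theta_{kr+i})\le(Y-P_i)(F(i)-\alpha)\le0.
$$

Both inequalities are equalities at $(k,i)=(K,j)$.

We evaluate $\Phi+Z$ in four places.

- For $t\le(K-1)r+q$, we have $\zeta_t\ge\zeta_{K-1,q}$. By (15), $\Phi+Z\le\gamma(\zeta_{K,0}-\zeta_{K-1,q})\sim-J/4$.
- At positions $i>q$ of block $K-1$, we have $\eta=0$ and $\xi\ge0$. Thus $\Phi\le-\alpha(Y-P_i)/A_{K-1}\sim-J$, while $Z\le\gamma(\zeta_{K,0}-\zeta_{K-1,r})\sim J/4$.
- At $\theta^*$, we have $Z=J$ and $\Phi=-\alpha(Y-P_r)/A_m\sim-JK^2/m^2$.
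- At $\theta_{Kr+j}$, we have $\Phi=0$ and $Z\ge0$.

For large $N$, the sum $\Phi+Z$ is at most $-J/5$ in the first three cases. The function $\psi=(\Phi+Z+J/5)/2$ has $\|\nabla\psi\|\le1$ by (19). Lemma 5 applies with $t_0=Kr$ and $b=J/10$. At $T=Kr+j$ it gives an error of at least

$$
\frac{J^2}{600j}\ge\frac{CB_K}{1200A_K^2}=\Omega\Big(\frac{rm^3}K\Big).
$$

By (18), the ratio of this error to $\|\theta_0-\theta^*\|^2$ is $\Omega(1/(rKm))$. Finally,

$$
\frac1{rKm}\ge\frac{\mu}{2NrK^2}\ge\frac1{2N}\min\Big\{\frac1T,\ \frac{r^{4/3}}{T^2}\Big\}.
$$

Since $N$ is an absolute constant, the theorem follows. ∎

**Proof of Corollary 1.** The upper bound follows from (8), whose right side decreases in $T$. For the lower bound, use Proposition 1 if $T_0\le r$. If $T_0>r$, use Theorem 2 with $K=\lceil T_0/r\rceil$, which gives an index $T\in[T_0,3T_0]$. ∎

## Appendix C: The Staggered Start

**Proof of Theorem 3.** We use the normalization of Appendix A. The case $T\le r$ follows from (11), and the remaining case with $r=1$ follows from Lemma 2 and (2). Assume $T>r\ge2$.

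Put $d_t=\theta_{t+1}-\theta_t$ and $\Delta_t=\lambda_t-\lambda_{t-1}$. The map $x\mapsto(1+\sqrt{1+4x^2})/2$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence $0\le\Delta_t\le1/r$ for all $t\ge1$, and $\lambda_t\le\frac32\lambda_{t-1}$ for $t>r$.

Fix $t>r$ and let $\kappa=\lambda_{t-r}/\lambda_t\in(0,1)$. Then $\kappa^2=1-1/\lambda_t$, so $1-\kappa\ge1/(2\lambda_t)$. Scheme (1) gives

$$
z_t-\theta_t=\kappa^2d_{t-r}-\frac{\Delta_t}{\lambda_t}(\theta_t-\theta_{t-r}).
$$

By (3) and Lemma 2,

$$
\|\theta_t-\theta_{t-r}\|=\frac{\|u_t-\theta_{t-r}\|}{\lambda_{t-1}}\le\frac{3R_0}{\lambda_t}.
$$

Apply (10) with $w=\theta_t$, and use $\|p+p'\|^2\le\|p\|^2/\kappa+\|p'\|^2/(1-\kappa)$. We obtain

$$
\lambda_t^3\big(\ell(\theta_{t+1})+\|d_t\|^2\big)\le\lambda_t^3\ell(\theta_t)+\lambda_{t-r}^3\|d_{t-r}\|^2+18\Delta_t^2R_0^2.
$$

For $1\le t\le r$ the same inequality holds without the last two terms. Summing over $1\le t<T$ gives

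$$
\lambda_{T-1}^3\ell(\theta_T)\le\sum_{t=1}^{T-1}(\lambda_t^3-\lambda_{t-1}^3)\ell(\theta_t)+\frac{18\lambda_{T-1}R_0^2}r.
$$

The coefficient $\lambda_t^3-\lambda_{t-1}^3$ is at most $3/r$ for $t\le r$, and at most $5\lambda_{t-1}^2/r$ for $t>r$. By (11) and Lemma 2, each block contributes at most $5R_0^2/r$ to the sum. By (2), at most $2\lambda_{T-1}$ blocks occur. Therefore

$$
\ell(\theta_T)\le\frac{28R_0^2}{r\lambda_{T-1}^2}\le\frac{112\,rR_0^2}{T^2}.
$$

Multiplying by $\beta/2$ proves the theorem. ∎
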